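\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Few Cuts Suffice for a Constant Incentive Ratio\\ in Envy-Free Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fragmented an envy-free division of a cake among $n$ agents has to be if nobody should gain much by lying.
For deterministic mechanisms that allocate the whole cake, two extremes are known.
The Maximum Nash Welfare mechanism has incentive ratio $2$, but no function of $n$ bounds its number of cuts.
With one interval per agent, the incentive ratio is necessarily $\Theta(n)$.

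We show that a little fragmentation removes the dependence on $n$.
For piecewise constant valuations, there is a deterministic mechanism that allocates the whole cake, is exactly envy-free, gives each agent $O(\log^{15} n)$ intervals, and has an incentive ratio bounded by an absolute constant.
Its Nash welfare is within a constant factor of the best possible with that many intervals.

We also show that $O(\epsilon^{-1}n^2\log n)$ intervals per agent suffice for an incentive ratio of $2+\epsilon$.
Both theorems assert the existence of a direct mechanism, and we make no claim about running time.
\end{abstract}

\section{Introduction}

Cake cutting models the division of a heterogeneous resource, such as a stretch of land or a period of time, among $n$ agents with different preferences.
Its central fairness requirement is \emph{envy-freeness}: nobody should prefer another agent's bundle to her own.
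In applications it also matters that a bundle consists of few intervals, since a plot of land scattered over a million patches is of little use.
When preferences are known, these two goals do not conflict, as an envy-free division with one interval per agent always exists \cite{Str80,Woo80}.

The picture changes when agents can misreport.
No deterministic mechanism for piecewise constant valuations is both truthful and proportional \cite{BST23}.
One therefore measures manipulability by the \emph{incentive ratio}, the largest factor by which a lie can increase an agent's utility.
An envy-free mechanism that allocates the whole cake gives each truthful agent at least $1/n$ of her total value, so its incentive ratio is at most $n$.

Bei, Tao, Wu and Yang \cite{BTWY23} prove two sharply contrasting results about such mechanisms.
The Maximum Nash Welfare (MNW) mechanism, which is envy-free, has incentive ratio exactly $2$.
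If every bundle must be connected, however, then the trivial bound of $n$ is tight up to a constant factor.

The MNW mechanism pays for its guarantee with cuts.
Split the cake into $nm$ equal intervals, and let agent $i$ value only those whose index is $i$ modulo $n$.
Every Pareto optimal allocation then gives each agent $m$ separate intervals, and $m$ is arbitrary.
For two agents, \cite{BTWY23} achieves a ratio of $4/3$ with three cuts.
For general $n$, we know of no deterministic mechanism that divides the whole cake without envy, has incentive ratio $o(n)$, and makes a number of cuts bounded by \emph{any} function of $n$.
This leads to our question: \emph{How many intervals per agent does an envy-free mechanism need in order to have a constant incentive ratio?}

\subsection{Our Results}

We show that polylogarithmically many intervals are enough.
The table below concerns deterministic envy-free mechanisms that allocate the whole cake, for piecewise constant valuations with arbitrarily many breakpoints.

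\begin{center}
\begin{tabular}{lll}
\toprule
Intervals per agent & Incentive ratio & Source\\
\midrule
$1$ & $\Theta(n)$ & \cite{BTWY23}\\
$O(\log^{15} n)$ & $O(1)$ & Theorem~\ref{thm:main}\\
$O(\epsilon^{-1}n^2\log n)$ & at most $2+\epsilon$ & Theorem~\ref{thm:poly}\\
unbounded & at most $2$ & \cite{BTWY23}\\
\bottomrule
\end{tabular}
\end{center}

Our main result is Theorem~\ref{thm:main}.
Since $n-1$ cuts are needed even without strategic agents, its total number of cuts is optimal up to a polylogarithmic factor.
The mechanism also approximates, within a constant factor, the maximum Nash welfare over allocations that obey the same bound on intervals.
The constants are large, and we have not optimized the exponent $15$.

Both mechanisms start from a fractional market in which Nash welfare is maximized subject to a fee for every interval (Section~\ref{sec:market}).
With polynomially many intervals, the market outcome can be rounded without changing any value, which gives Theorem~\ref{thm:poly}.

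With polylogarithmically many intervals, our rounding loses a constant fraction of every agent's utility, and two further ideas are needed.
First, we choose the fees so that a single agent has limited influence on the \emph{prices}.
A bundle that is cheap after her lie then cannot be very valuable to her (Lemma~\ref{lem:stability}).
Second, we rearrange the cake according to the market outcome and apply the connected envy-free division theorem to the rearranged cake.
A share that is too small or too large would force several more such shares, those would force more again, and after $O(\log n)$ steps there would be more shares than exist (Lemmas~\ref{lem:step1} and~\ref{lem:step3}).

\subsection{Related Work}

The closest work is \cite{BTWY23}, whose model we adopt.
The factor $2$ for Nash-type rules also appears for Fisher markets \cite{CDZZ12} and for one-sided matching \cite{TV24}, and Lemma~\ref{lem:comparison} is an analogue for our market.
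The market itself is a variant of the Eisenberg--Gale program \cite{EG59}.

Incentives have been combined with few cuts in two other settings.
When each agent values a single interval uniformly, there are truthful envy-free mechanisms with $O(n)$ cuts \cite{AFG17}.
When randomization is allowed, one can cut the cake into $n$ bundles that everyone values equally and assign them at random.
This is envy-free and truthful in expectation \cite{MT10,CLPP13}, but such a partition needs $n(n-1)$ cuts in the worst case.

Without incentives, Joji\'c, Panina and \v{Z}ivaljevi\'c \cite{JPZ21} obtain envy-free divisions that also split given measures equally, with $O(n)$ cuts for a fixed number of measures.
We use their theorem as a subroutine.
It requires the number of agents to be a prime power, a restriction that cannot be dropped for general preferences \cite{AK21}.
For additive valuations and arbitrary $n$, Kawase, Roy and Sanpui \cite{KRS26} obtain equal-length envy-free divisions with $O(n^{1.525})$ cuts.
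Our theorems hold for every $n$.

Our rounding borrows two further ideas.
The rule that resolves conflicts between sampled intervals is a standard contention resolution scheme \cite{FNS11,CVZ14}.
The way we mix bundles is modeled on the pseudospherical scoring rule \cite{GR07}; see \cite{FWVP24} for the connection between scoring rules and fair division.

\section{Preliminaries}

The cake is $[0,1]$, and there are $n\ge2$ agents.
Agent $i$ has a piecewise constant density $f_i\ge0$, and her valuation $v_i(S)=\int_S f_i$ satisfies $v_i([0,1])>0$.
Reports come from the same class.
Given a profile, $X_1,\dots,X_m$ denotes a partition of the cake into intervals on which all densities are constant.

Finite sets of points are ignored throughout.
A \emph{piece} $S$ is a finite union of intervals, and $\#S$ is the least number of intervals whose union is $S$.
An \emph{allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint pieces.
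It is \emph{complete} if the pieces cover the cake, and \emph{envy-free} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$.
Its \emph{Nash welfare} is $(\prod_i v_i(A_i))^{1/n}$.
A deterministic mechanism $\mathcal M$ maps each reported profile to an allocation.
It is complete or envy-free if all its outputs are.

\begin{definition}[Incentive Ratio]
For a given $n$, the \emph{incentive ratio} of $\mathcal M$ is
\[
\sup_{f_1,\dots,f_n}\ \max_i\ \sup_{f_i'}\
\frac{v_i(\mathcal M_i(f_1,\dots,f_i',\dots,f_n))}{v_i(\mathcal M_i(f_1,\dots,f_i,\dots,f_n))}.
\]
\end{definition}

We use two tail bounds for a sum $Z=\sum_j Z_j$ of independent nonnegative random variables.
If $Z_j\le\beta$ for all $j$, $\E Z\le\mu$ and $0<t\le\mu$, then the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[|Z-\E Z|\ge t]\le 2\exp\bigl(-t^2/(3\beta\mu)\bigr).
\end{equation}
For every $t>0$, Maurer's inequality \cite{Mau03} gives
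\begin{equation}\label{eq:maurer}
\Pr[Z\le \E Z-t]\le\exp\Bigl(-t^2\big/\bigl(2\textstyle\sum_j\E Z_j^2\bigr)\Bigr).
\end{equation}

\subsection{Three Division Theorems}

All measures below are finite and absolutely continuous.

\begin{theorem}[\cite{Str80,Woo80}]\label{thm:connected}
Suppose that each of $N$ agents assigns to every interval $[a,b]\subseteq[0,1]$ a value that is continuous in $(a,b)$, monotone under inclusion, and zero when $a=b$.
Then $[0,1]$ can be divided into $N$ possibly degenerate intervals, one per agent, so that nobody strictly prefers another agent's interval.
\end{theorem}

The theorem is usually stated for agents who strictly prefer nondegenerate intervals.
The version above follows by adding $\eta(b-a)$ to all values and letting $\eta\to0$.

\begin{theorem}[\cite{SW85}]\label{thm:exact}
For any $d$ measures on $[0,1]$ and any $\alpha\in[0,1]$, some union of at most $d$ intervals carries exactly an $\alpha$ fraction of each measure.
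\end{theorem}

The next statement is the almost equicardinal envy-free necklace-splitting theorem in the case of two measures.

\begin{theorem}[{\cite[Theorem 6.14]{JPZ21}}]\label{thm:balanced}
Let $q\ge3$ be prime.
Given $q$ agents whose valuations are measures on $[0,1]$, and two further measures, there is a complete envy-free allocation in which every bundle has at most three intervals and carries exactly a $1/q$ fraction of each of the two further measures.
\end{theorem}

\section{Nash Welfare with a Fee per Interval}\label{sec:market}

This section sets up the market behind both mechanisms.
It has two parameters, a budget $K>2$ and an integer $R\ge0$.
Define
\[
a_r=1+\frac1{r+1}\quad(0\le r\le R),
\qquad
c(t)=\min_{0\le r\le R}\,(2^rt+a_r)\quad(t\ge0).
\]
Note that $t+1\le c(t)\le t+2$.

An \emph{order} is a triple $o=(i_o,I_o,r_o)$ consisting of an agent, an interval that is a union of consecutive $X_t$'s, and a \emph{level} in $\{0,\dots,R\}$.
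Placing weight $x_o$ on it gives agent $i_o$ the value $x_ov_{i_o}(I_o)$, incurs the fee $x_oa_{r_o}$, and reserves a fraction $2^{r_o}x_o$ of $I_o$.
Level $0$ is the natural one.
Higher levels offer a small discount for reserving more than one consumes, which keeps the price of a demanded interval away from zero.
They are needed only in Section~\ref{sec:main}.

For $x\ge0$, define the utilities, the total fee, and the \emph{load} at a point $z$ by
\[
u_i=\sum_{o:\,i_o=i}x_ov_i(I_o),\qquad
F=\sum_o x_oa_{r_o},\qquad
\lambda(z)=\sum_{o:\,z\in I_o}2^{r_o}x_o .
\]
Fix an optimal solution of the concave program
\[
\text{maximize }\ K\sum_i\ln u_i-F\qquad\text{subject to }\ x\ge0\ \text{ and }\ \lambda\le1\text{ on every }X_t.
\]
The feasible region is a polytope containing a point where all $u_i>0$, so an optimum exists and has all $u_i>0$.
Call an order \emph{used} if $x_o>0$, and define the rescaled valuations $w_i=Kv_i/u_i$.

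\begin{lemma}\label{lem:prices}
There is a \emph{price measure} $p$, with constant density on each $X_t$, such that:
\begin{enumerate}
\item[(a)] $w_k(I)\le c(p(I))$ for every agent $k$ and every interval $I$, and hence $w_k(S)\le p(S)+2\#S$ for every piece $S$;
\item[(b)] $w_i(I)=2^rp(I)+a_r=c(p(I))$ for every used order $(i,I,r)$;
\item[(c)] $\lambda=1$ on every $X_t$ with $p(X_t)>0$;
\item[(d)] $\sum_{o:\,i_o=i}x_ow_i(I_o)=K$ for every $i$, and $p([0,1])+F=nK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(X_t)\ge0$ be the Lagrange multiplier of the constraint for $X_t$.
The KKT conditions give (c).
They also give $w_i(I)\le2^rp(I)+a_r$ for every order $(i,I,r)$, with equality if the order is used.

For fixed $k$ and $r$, the signed measure $w_k-2^rp$ has constant density on each $X_t$.
Its maximum over all intervals is therefore attained at a union of consecutive $X_t$'s or at the empty interval.
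This proves (a), and (b) follows.
The first part of (d) is the definition of $w_i$.
The second follows by summing (b) with weights $x_o$ and using (c).
\end{proof}

We now compare two profiles that differ only in the report of agent $1$.
Unprimed symbols refer to the true profile and primed symbols to the manipulated one.
The two markets may have different partitions $X_1,\dots,X_m$.
This causes no difficulty, because Lemma~\ref{lem:prices}(a) covers all intervals.
For $k\ne1$, let $\rho_k=u_k'/u_k$, so that $w_k=\rho_kw_k'$.

\begin{lemma}\label{lem:comparison}
$p([0,1])+F'\le 2K+K\sum_{k\ne1}\min\{\rho_k,2\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prices}(a) for the manipulated market to the orders of the true market:
\[
K\sum_{k\ne1}\frac1{\rho_k}
=\sum_{o:\,i_o\ne1}x_ow'_{i_o}(I_o)
\le\sum_o x_o\bigl(2^{r_o}p'(I_o)+a_{r_o}\bigr)
\le p'([0,1])+F.
\]
By Lemma~\ref{lem:prices}(d) for both markets,
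\[
p([0,1])+F'=2nK-\bigl(p'([0,1])+F\bigr)\le 2K+K\sum_{k\ne1}\Bigl(2-\frac1{\rho_k}\Bigr).
\]
Finally, $2-1/\rho\le\min\{\rho,2\}$ for every $\rho>0$.
\end{proof}

\section{Polynomially Many Intervals}

We first show that the guarantee of the MNW mechanism can be approached with a number of cuts that does not depend on the valuations.

\begin{theorem}\label{thm:poly}
For every $n\ge2$ and $\epsilon\in(0,1]$, there is a deterministic, complete and envy-free mechanism for piecewise constant valuations that gives each agent $O(\epsilon^{-1}n^2\log n)$ intervals and has incentive ratio at most $2+\epsilon$.
\end{theorem}

\begin{proof}
Let $d=2n^2+2n$ and $\Delta=4d\lceil\log_2(n^2+n+1)\rceil$.
We use the market with $R=0$ and $K=2\Delta/\epsilon$, so that $c(t)=t+2$.
A \emph{division} is a partition of the cake into finitely many intervals, each with an owner.
We write $A_i$ for the union of agent $i$'s intervals and $N_i$ for their number.

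\paragraph{A lottery over divisions}
The load constraints form an interval matrix, which is totally unimodular.
Hence $x$ is the expectation of a random family of used orders with disjoint intervals.
By Lemma~\ref{lem:prices}(c), every family in the support covers all $X_t$ of positive price.
Such an $X_t$ exists, since $p([0,1])\ge w_1([0,1])-2\ge K-2>0$.

Stretch the intervals of each family over the gaps, which have price zero, to obtain a division.
If the interval $I$ of agent $i$ is stretched to $I^+$, then for every $k$,
\[
w_k(I^+)\le p(I)+2=w_i(I)\le w_i(I^+).
\]
The random division therefore satisfies
\[
\E\,w_k(A_i)\le\E\,w_i(A_i)=K,\qquad \E N_i\le K/2,\qquad \sum_i\E N_i=F/2.
\]
By Carath\'eodory's theorem, we may assume that its support has at most $n^2+n+1$ divisions.

\paragraph{Removing the randomness}
Take two divisions with relative weights $\alpha$ and $1-\alpha$.
For each of them, consider the $n^2$ restrictions of $w_k$ to $A_i$, and the $n$ measures that spread unit mass uniformly over each interval of agent $i$.
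Theorem~\ref{thm:exact} gives a union $X$ of at most $d$ intervals that carries an $\alpha$ fraction of each of these $d$ measures.
Follow the first division on $X$ and the second outside $X$.

In the merged division, each $w_k(A_i)$ equals the weighted average of its two old values.
The number of intervals of agent $i$ that survive whole is at most the weighted average of the two old values of $N_i$.
Every other interval ends at a boundary point of $X$, so there are at most $4d$ of those in total.

Merging the support along a balanced binary tree yields a single division with
\[
w_k(A_i)\le w_i(A_i)=K,\qquad N_i\le K/2+\Delta,\qquad \sum_iN_i\le F/2+\Delta.
\]
The mechanism outputs it.
It is envy-free because $w_k(A_i)\le K=w_k(A_k)$, and each agent has at most $2\Delta/\epsilon$ intervals.

\paragraph{Incentives}
Suppose, after relabeling, that agent $1$ lies and the output is $A'$.
For $k\ne1$ we have $w_k(A_k')=\rho_kK$.
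By Lemmas~\ref{lem:prices}(a) and~\ref{lem:comparison},
\[
w_1(A_1')+K\sum_{k\ne1}\rho_k
\le p([0,1])+F'+2\Delta
\le 2K+K\sum_{k\ne1}\rho_k+2\Delta.
\]
Thus $w_1(A_1')\le(2+\epsilon)K$, whereas the truthful report yields $w_1(A_1)=K$.
\end{proof}

\section{Polylogarithmically Many Intervals}\label{sec:main}

We now prove our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ such that for every $n\ge2$, some deterministic, complete and envy-free mechanism for piecewise constant valuations has the following properties.
\begin{enumerate}
\item Each agent receives at most $C_1\log_2^{15}n$ intervals.
\item The incentive ratio is at most $C_2$.
\item Under the reported valuations, the Nash welfare is at least $1/C_2$ times that of any allocation with at most $C_1\log_2^{15}n$ intervals per agent.
\end{enumerate}
\end{theorem}

For $n$ below any fixed threshold, the connected allocation of Theorem~\ref{thm:connected} suffices, because it gives each agent at least $1/n$ of her total value.
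So we assume that $n$ is sufficiently large, and we set
\[
L=\lceil\log_2n\rceil,\qquad K=L^{15},\qquad R=2L+2 .
\]
All implied constants are absolute.
The \emph{cost} of a piece $S$ is
\[
\kappa(S)=p(S)+\#S,
\]
which is subadditive under unions.
The theorem rests on two lemmas.

\begin{lemma}\label{lem:stability}
If agent $1$ misreports, then $w_1(S)\le14\kappa'(S)+5K$ for every piece $S$.
Here $w_1$ belongs to the true market and $\kappa'$ to the manipulated market.
\end{lemma}

\begin{lemma}\label{lem:rounding}
Every profile has a complete envy-free allocation $A$ with $w_i(A_i)=\Omega(K)$ and $\kappa(A_i)=O(K)$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each profile, the mechanism fixes a market solution with its prices and outputs an allocation given by Lemma~\ref{lem:rounding}.
Any way of making these choices will do.

The first property holds because $\#A_i\le\kappa(A_i)$.
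A truthful agent receives rescaled value $\Omega(K)$.
After any lie she receives a piece of cost $O(K)$ in the manipulated market, and by Lemma~\ref{lem:stability} its true rescaled value is $O(K)$.
This gives the second property.

Finally, if $A^*$ has $O(K)$ intervals per agent, then $\sum_iw_i(A_i^*)\le p([0,1])+2\sum_i\#A_i^*=O(nK)$.
The ratios $v_i(A_i^*)/v_i(A_i)$ thus have arithmetic mean $O(1)$, and hence geometric mean $O(1)$.
\end{proof}

\subsection{Stability of Prices}

We start by recording what the levels accomplish.

\begin{lemma}\label{lem:levels}
Let $(i,I,r)$ be a used order.
If $r<R$, then $2^rp(I)\ge\frac1{(r+1)(r+2)}$.
If $r\ge1$, then $w_i(I)\le5/2$.
Moreover,
\[
\sum_{o:\,r_o=R}x_o\le\sum_{o:\,r_o=R}x_ow_{i_o}(I_o)\le K/2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prices}(b), level $r$ attains the minimum that defines $c(p(I))$.
Comparing it with level $r+1$ gives the first claim.
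Comparing it with level $r-1$ gives $2^{r-1}p(I)\le\frac1{r(r+1)}\le\frac12$, so $w_i(I)\le1+a_r\le5/2$.

The orders of level $R$ have total weight at most $2^{-R}\le1/(4n^2)$ at each point.
Their rescaled value to agent $i$ is therefore at most $w_i([0,1])/(4n^2)\le(nK+2)/(4n^2)\le K/(2n)$.
Sum over $i$, and note that every used order has $w_{i_o}(I_o)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
For an order $o=(k,I,r)$ used in the manipulated market, define its slack at the true prices by
\[
e_o=\begin{cases}2^rp(I)+a_r-w_k(I),&k\ne1,\\ 2^rp(I)+a_r,&k=1.\end{cases}
\]
By Lemma~\ref{lem:prices}(a), $e_o\ge0$.
Let $\xi_k=\max\{\rho_k-2,0\}$ for $k\ne1$, and let $\xi_1=0$.
Since $\sum_ox_o'e_o=\int\lambda'\,dp+F'-K\sum_{k\ne1}\rho_k$, Lemma~\ref{lem:comparison} says that
\begin{equation}\label{eq:slack}
\int(1-\lambda')\,dp+\sum_ox_o'e_o+K\sum_k\xi_k\le2K.
\end{equation}

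Let $b_o$ be the number of endpoints of components of $S$ in the interior of $I$.
We claim that
\begin{equation}\label{eq:order}
2^rp(I\cap S)\le10\cdot2^rp'(I\cap S)+6b_o+2e_o+\xi_kw_k'(I)+\mathbf 1[r=R].
\end{equation}
This is immediate if $k=1$ or $I\cap S$ is empty, so assume otherwise.
Then $b_o=0$ means that $I\subseteq S$.

\paragraph{Case 1: $r\ge1$}
Since $w_k(I)\le2^{r-1}p(I)+a_{r-1}$, we have $e_o\ge2^{r-1}p(I)-\frac1{r(r+1)}$.
Hence
\[
2^rp(I\cap S)\le2e_o+\frac2{r(r+1)}.
\]
The last term is at most $1$, which proves \eqref{eq:order} when $b_o\ge1$ or $r=R$.
Otherwise $I\subseteq S$ and $r<R$.
Then Lemma~\ref{lem:levels}, applied to the manipulated market, gives $\frac2{r(r+1)}\le\frac6{(r+1)(r+2)}\le6\cdot2^rp'(I\cap S)$.

\paragraph{Case 2: $r=0$}
The piece $I\setminus S$ has at most $b_o$ intervals, so $p(I\setminus S)\ge w_k(I\setminus S)-2b_o$.
Also $p(I)\le w_k(I)+e_o$.
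Subtracting, and using $w_k=\rho_kw_k'$, we get
\[
p(I\cap S)\le w_k(I\cap S)+e_o+2b_o\le2w_k'(I\cap S)+\xi_kw_k'(I)+e_o+2b_o.
\]
If $b_o\ge1$, then $\#(I\cap S)\le b_o$, so $w_k'(I\cap S)\le p'(I\cap S)+2b_o$.
If $b_o=0$, then $I\cap S=I$, and Lemma~\ref{lem:levels} gives $p'(I)\ge1/2$, so $w_k'(I)=p'(I)+2\le5p'(I)$.
Either way, \eqref{eq:order} follows.

\medskip
Now sum \eqref{eq:order} with weights $x_o'$.
The load constraint gives $\sum_ox_o'2^{r_o}p'(I_o\cap S)\le p'(S)$ and $\sum_ox_o'b_o\le2\#S$.
Together with Lemma~\ref{lem:prices}(d), Lemma~\ref{lem:levels} and \eqref{eq:slack}, this yields
\[
p(S)=\int_S(1-\lambda')\,dp+\sum_ox_o'2^{r_o}p(I_o\cap S)\le10p'(S)+12\#S+4K+K/2 .
\]
The lemma follows from $w_1(S)\le p(S)+2\#S$.
\end{proof}

\subsection{From Prices to an Envy-free Allocation}

It remains to prove Lemma~\ref{lem:rounding}, which concerns a single profile.

To \emph{lay out} a piece on a segment of the real line means to cut it into finitely many intervals and map them affinely onto consecutive subsegments that fill the segment.
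A \emph{window} is a subinterval $J$ of the segment.
We write $|J|$ for its length on the segment, and we also write $J$ for the corresponding piece of cake.

The next lemma prepares one segment per agent, along which every valuation is nearly uniform.
It also ensures that an agent values another agent's segment almost as much as her own only if the two agents are close in a pseudometric.
Let $W=L^6$.

\begin{lemma}\label{lem:tracks}
There are $n$ disjoint pieces, the $i$th laid out on a segment of length $6W$ called \emph{track $i$}, together with valuations $V_k=\theta_kw_k$ where $\theta_k=\Theta(W/K)$, numbers $s_{ki}\in[0,1]$, and a pseudometric $\delta$ on the agents, such that for all $k,i$:
\begin{enumerate}
\item[(a)] $1-\delta(k,i)\le s_{ki}\le1-\delta(k,i)^2/L^2$, and in particular $s_{ii}=1$;
\item[(b)] every window $J$ of track $i$ satisfies $\bigl|V_k(J)-s_{ki}|J|\bigr|\le3$ and $\kappa(J)\le K$.
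\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:tracks} in Appendix~\ref{app:tracks}.

Let $\ell=100L$.
Join two agents by an edge if their distance under $\delta$ is at most $1/\ell$, and call the connected components of this graph \emph{clusters}.
The first $5W$ units of track $i$ form its \emph{main part}, and the next $\ell$ units form its \emph{reserve}.
The allocation is built in three steps.
\begin{enumerate}
\item Each agent receives a window of some main part. This secures her utility and creates a margin against envy between clusters.
\item Everything else, except the reserves and a remainder of negligible value, is divided without envy.
\item The reserves and the remainder are divided without envy within each cluster. The margin absorbs any envy that this creates between clusters.
\end{enumerate}

\paragraph{Step 1: the main parts}
Place the $n$ main parts end to end.
Let agent $k$ score an interval of this long segment by the largest $V_k$-value of a window that is contained in it, lies in a single track, and has length at most $W$.
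These scores are continuous and monotone, so Theorem~\ref{thm:connected} gives intervals $J_1,\dots,J_n$ that are envy-free with respect to the scores.

Agent $k$ receives a window $P_k\subseteq J_k$ that attains her score.
For every $j$, the value $V_k(P_j)$ is at most $k$'s score for $J_j$, which is at most $V_k(P_k)$.
Thus $(P_1,\dots,P_n)$ is envy-free.
Also $\kappa(P_k)\le K$.

\begin{lemma}\label{lem:step1}
Every agent $k$ has $V_k(P_k)>W-6L$.
If $k$ and $j$ lie in different clusters, then $V_k(P_k)-V_k(P_j)\ge L^2/10^4-6L-3$.
\end{lemma}

\begin{proof}
Let $H(t)$ be the number of agents $k$ with $V_k(P_k)\le t$.
We claim that $H(t+6)\ge4H(t)$ for $0\le t<W-3$.

Suppose that $V_k(P_k)\le t$.
Then every $J_j$ meets the main part of track $k$ in length at most $t+3$.
Otherwise it would contain a window of that track with length in $(t+3,W]$, which is worth more than $t$ to $k$.
At most two of the intervals $J_j$ cross an end of this main part, and they cover less than $2W$ of it.
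Hence at least four nondegenerate intervals $J_j$ lie inside it.
Each has length at most $t+3$, so its owner has $V_j(P_j)\le t+6$.
Different agents $k$ yield different intervals, which proves the claim.

If $H(W-6L)\ge1$, then $L$ applications of the claim give $H(W)\ge4^L>n$, which is impossible.
This proves the first statement.

If $i$ is outside the cluster of $k$, then $s_{ki}\le1-10^{-4}L^{-4}$.
A window of track $i$ with length at most $W$ is then worth at most $W-L^2/10^4+3$ to $k$, and this is less than $W-6L$ for large $n$.
By the first statement, every $P_j$ therefore lies in a track belonging to $j$'s own cluster.
Applying the same bound to $V_k(P_j)$ gives the second statement.
\end{proof}

\paragraph{Step 2: the bulk of the cake}
Let $Y_0$ be the cake without the pieces $P_k$ and without the reserves.
Its price is at most $nK$ and it has at most $2nK+1$ intervals, so $\kappa(Y_0)\le4nK$.
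Choose a prime $q$ with $n\le q\le2n$, and add $q-n\le q/2$ dummy agents with uniform valuations.

For $t=0,\dots,3L-1$, place the components of $Y_t$ end to end and divide them among the $q$ agents by Theorem~\ref{thm:balanced}.
The first measure to be split equally, $\mu_t$, is $p$ plus one unit of mass spread uniformly over each component of $Y_t$.
Its total mass is $\kappa(Y_t)$.
The second measure is $\nu=\sum_kV_k$.
The real agents keep their shares, and $Y_{t+1}$ is the union of the dummies' shares.
Each round is envy-free among the real agents.

A share contains at most six proper fragments of components of $Y_t$, so its cost is at most $\kappa(Y_t)/q+6$.
Consequently,
\[
\kappa(Y_{t+1})\le\kappa(Y_t)/2+6n,
\qquad\text{and so}\qquad
\kappa(Y_t)\le2^{-t}\cdot4nK+12n .
\]
The shares of one real agent thus have total cost at most $8K+54L$.

The $\nu$-measure of the remainder at least halves in every round.
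Initially it is at most $\sum_k\theta_k(nK+2)=O(n^2W)\le n^3$.
Hence the final remainder $Y=Y_{3L}$ satisfies
\[
\kappa(Y)\le13n\qquad\text{and}\qquad V_k(Y)\le1\ \text{ for every }k.
\]
Cut $Y$ from left to right into $n$ \emph{crumbs} $D_1,\dots,D_n$ of equal $\mu_{3L}$-measure, where $\mu_{3L}$ is defined as above.
Each crumb has cost at most $15$.

\paragraph{Step 3: the reserves and the crumbs}
Lay out the crumb $D_i$, if it is nonempty, from left to right on the segment of length $\ell$ that already carries reserve $i$.
A window of this segment now stands for a window of the reserve together with part of the crumb.

The vertices of a connected graph can be ordered so that consecutive vertices have graph distance at most $3$ \cite{Kar68}.
Order each cluster in this way, so that consecutive agents have $\delta\le3/\ell$, and place their segments end to end in that order.
Replace each member of the cluster by four identical copies, and divide this long segment among the copies by Theorem~\ref{thm:connected}, using the valuations $V_k$.
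Each agent receives the four windows of her copies.
By additivity, this step is envy-free within the cluster.

A window $J$ with $|J|\le\ell$ meets at most two of the short segments.
By Lemma~\ref{lem:tracks} and the bounds on the crumbs,
\begin{equation}\label{eq:upper}
V_k(J)\le|J|+7\ \text{ for each of the $n$ agents $k$},\qquad \kappa(J)\le2K+30.
\end{equation}
Regard the short segments as closed on the left and open on the right.
If such a window starts in the segment of agent $i$, then the ordering gives
\begin{equation}\label{eq:lower}
V_i(J)\ge(1-3/\ell)|J|-6\ge|J|-9.
\end{equation}

\begin{lemma}\label{lem:step3}
Every window allocated in Step 3 has length less than $\ell$.
\end{lemma}

\begin{proof}
Fix a cluster, and let $G(t)$ be the number of its allocated windows of length at least $t$.
Let $\ell/2\le t\le\ell$.
At most two such windows start in any one short segment, so at least $G(t)/2$ agents have one starting in their segment.

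Let $i$ be such an agent.
Apply \eqref{eq:lower} to the first $t$ units of that window.
By envy-freeness, each of the four copies of $i$ holds a window worth at least $t-9$ to her.
Each of these four windows has length at least $t-16$: either it is longer than $\ell$, or \eqref{eq:upper} applies.
Hence $G(t-16)\ge2G(t)$.

If $G(\ell)\ge1$, we may apply this inequality $2L$ times, since $\ell-32L\ge\ell/2$.
We obtain at least $4^L\ge n^2>4n$ windows, but there are at most $4n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Let $A_k$ be everything that agent $k$ receives in the three steps.
The allocation is complete, and by Lemma~\ref{lem:step3} and \eqref{eq:upper},
\[
\kappa(A_k)\le K+(8K+54L)+4(2K+30)=O(K).
\]
By Lemma~\ref{lem:step1}, $w_k(A_k)\ge(W-6L)/\theta_k=\Omega(K)$.

If $k$ and $j$ lie in the same cluster, then $k$ does not envy $j$ in any step.
Suppose that they lie in different clusters.
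Step 1 gives $k$ a margin of at least $L^2/10^4-6L-3$ over $j$, and Step 2 does not reduce it.
By Lemma~\ref{lem:step3} and \eqref{eq:upper}, what $j$ receives in Step 3 has $V_k$-value at most $4(\ell+7)=O(L)$.
For large $n$ this is below the margin, so $k$ does not envy $j$.
\end{proof}

\section{Discussion and Future Directions}

The linear incentive ratio of connected envy-free mechanisms disappears once each agent may hold polylogarithmically many intervals.
The main question we leave open is whether a \emph{constant} number of intervals per agent is enough.
We have no superconstant lower bound on the incentive ratio even for two intervals per agent.
Our method would need a new idea to get there, because Lemmas~\ref{lem:step1} and~\ref{lem:step3} accumulate rounding errors over $\Theta(\log n)$ steps.

A second question is whether the strengths of the two theorems can be combined.
The ratio $2+\epsilon$ in Theorem~\ref{thm:poly} relies on rounding the market without loss, and we do not know whether it is achievable with polylogarithmically many intervals.

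Finally, our proofs use topological existence theorems.
Lemma~\ref{lem:stability} does not depend on how the allocation is found, so an efficient algorithm for the market and for Lemma~\ref{lem:rounding} would give an efficient mechanism with the same guarantees.

\appendix
\section{Proof of Lemma~\ref{lem:tracks}}\label{app:tracks}

We first extract from the fractional market disjoint \emph{blocks}, one per agent, such that no agent values any block much more than her own.
We then mix the blocks to form the tracks.
Let $\Lambda=K/32$.

\begin{lemma}\label{lem:blocks}
There is a family of disjoint intervals, called \emph{tiles}, that is partitioned into $n$ groups with unions $B_1,\dots,B_n$, such that $c(p(T))\le3L$ for every tile $T$, and for every agent $g$,
\[
w_g(B_g)\ge\Lambda
\qquad\text{and}\qquad
\sum_{T\subseteq B_g}c(p(T))\le(1+5/L)\Lambda .
\]
\end{lemma}

\begin{proof}
We cut the used orders into candidate tiles and sample disjoint ones among them.

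\paragraph{Candidates}
Consider a used order $o=(i,I,r)$ with $r<R$.
If $w_i(I)\le2L$, then $I$ is a candidate.
Otherwise $r=0$ by Lemma~\ref{lem:levels}, and we cut $I$ into candidates whose $w_i$-values lie in $[L,2L]$.
Candidates from different orders count as distinct.
Each candidate $T$ inherits the owner $i$, the level $r$ and the weight $x_T=x_o$.
Its \emph{size} is $\sigma_T=w_i(T)\le2L$, and its \emph{mass} is $x_T\sigma_T$.
By Lemmas~\ref{lem:prices}(d) and~\ref{lem:levels}, the candidates of each agent have total mass between $K/2$ and $K$.

We claim that every candidate satisfies
\begin{equation}\label{eq:tile}
c(p(T))\le(1+4/L)\sigma_T\le3L
\qquad\text{and}\qquad
\sigma_T\le3R^2\cdot2^rp(T).
\end{equation}
If $T=I$, then $\sigma_T=c(p(T))\le2^rp(T)+2$, and Lemma~\ref{lem:levels} gives $2^rp(T)\ge1/(R(R+1))$.
Both claims follow.
If $I$ was cut, then $w_i(I)=p(I)+2$ and $w_i(I\setminus T)\le p(I\setminus T)+4$.
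Hence $p(T)-2\le\sigma_T\le p(T)+2$, and both claims follow from $\sigma_T\ge L$.

\paragraph{Conflicts are local}
Sort the candidates by left endpoint, breaking ties arbitrarily.
The later candidates that overlap a given $T$ form a consecutive run immediately after $T$.
By \eqref{eq:tile} and the load constraint, those contained in $T$ have total mass at most $3R^2p(T)\le9R^2L$.
The others contain the right endpoint of $T$ in their interior, so they have total weight at most $1$ and total mass at most $2L$.
The whole run therefore has mass at most $\Gamma=9R^2L+2L=O(L^3)$.

Split the sorted list greedily into consecutive \emph{batches} of mass at most $\Gamma+2L$, so that every batch except possibly the last has mass greater than $\Gamma$.
Overlapping candidates then lie in the same batch or in adjacent batches.

\paragraph{Sampling}
Mark each candidate $T$ independently with probability $x_T/2$.
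Keep $T$ if it is marked and no earlier marked candidate overlaps it.
The kept candidates are disjoint.
All earlier candidates that overlap $T$ cover a common point just to the right of its left endpoint, so their total weight is at most $1$.
Thus $T$ is kept with probability at least $x_T/4$.

Fix an agent.
Let $m_b$ be the mass of her candidates in batch $b$, and let $Z_b$ be the total size of those that are kept.
Then $\E Z_b\ge m_b/4$.
Bounding $Z_b$ by the total size of her marked candidates in the batch gives
\[
\E Z_b^2\le m_b^2/4+Lm_b=O(L^3)\,m_b .
\]
Since $Z_b$ depends only on the marks in batches $b-1$ and $b$, the variables with indices of one parity are independent.
One parity class has $\sum_b m_b\ge K/4$, and its $Z_b$'s have total expectation at least $K/16$.
By \eqref{eq:maurer}, their sum falls below $\Lambda$ with probability $\exp(-\Omega(K/L^3))<1/n$.

Hence in some outcome every agent keeps total size at least $\Lambda$.
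For each agent, retain as tiles a minimal subfamily with this property.
Its total size is at most $\Lambda+2L$.
The lemma follows from \eqref{eq:tile}, because $(1+4/L)(\Lambda+2L)\le(1+5/L)\Lambda$.
\end{proof}

We can now construct the tracks.

\paragraph{Reweighting the blocks}
Let $M=L^2$ and $\alpha_{ig}=w_i(B_g)/\Lambda$.
By Lemmas~\ref{lem:prices}(a) and~\ref{lem:blocks}, $\alpha_{ii}\ge1$ and $0\le\alpha_{ig}\le1+5/L$.
In particular, $\alpha_{ig}^M\le e^{5L}$.
For $h\in\R_{\ge0}^n$, define
\[
z_i=\Bigl(\sum_ge^{-h_g}\alpha_{ig}^M\Bigr)^{1/M},
\qquad
\pi_{ig}=\frac{e^{-h_g}\alpha_{ig}^M}{z_i^M}.
\]
Each $\pi_i$ is a probability distribution over the blocks.
Choose $h\ge0$ to minimize $M\sum_i\ln z_i+2\sum_gh_g$.
Since $z_i^M\ge e^{-h_i}$, this function is at least $\sum_gh_g$, so a minimizer exists.
The first-order conditions are
\begin{equation}\label{eq:columns}
\sum_i\pi_{ig}\le2\ \text{ for every }g,\qquad\text{with equality if }h_g>0.
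\end{equation}

We claim that $h_g\le12L^2$ for all $g$.
Let $U_t=\{g:h_g\ge t\}$, and take $t>0$.
If $g\in U_t$ and $i\notin U_{t-6L}$, then $\pi_{ig}\le e^{h_i-h_g}e^{5L}\le e^{-L}\le1/(2n)$.
By \eqref{eq:columns},
\[
2|U_t|=\sum_i\sum_{g\in U_t}\pi_{ig}\le|U_{t-6L}|+|U_t|/2 ,
\]
so $|U_{t-6L}|\ge\frac32|U_t|$.
If some $h_g$ exceeded $12L^2$, then $2L$ applications would produce $(3/2)^{2L}>n$ indices.
This proves the claim, and it follows that
\[
e^{-12}\le z_i\le n^{1/M}(1+5/L)\le2 .
\]

\paragraph{Property (a)}
Let $\delta(k,i)$ be the total variation distance between $\pi_k$ and $\pi_i$, and let
\[
s_{ki}=\sum_g\pi_{kg}^{1/M}\pi_{ig}^{1-1/M}.
\]
Then $s_{ki}\ge\sum_g\min\{\pi_{kg},\pi_{ig}\}=1-\delta(k,i)$.
For the upper bound, the weighted AM--GM inequality gives
\[
\pi_{kg}^{1/M}\pi_{ig}^{1-1/M}\le\frac2M\sqrt{\pi_{kg}\pi_{ig}}+\Bigl(1-\frac2M\Bigr)\pi_{ig}.
\]
The Cauchy--Schwarz inequality, applied to the pointwise minimum and maximum of $\pi_k$ and $\pi_i$, gives
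\[
\sum_g\sqrt{\pi_{kg}\pi_{ig}}\le\sqrt{1-\delta(k,i)^2}\le1-\delta(k,i)^2/2 .
\]
Together these yield $s_{ki}\le1-\delta(k,i)^2/M$.

\paragraph{Property (b)}
Put $y_{ig}=e^{-h_g/M}\pi_{ig}^{1-1/M}$.
By the definition of $\pi_{kg}$,
\begin{equation}\label{eq:mean}
\sum_g\alpha_{kg}y_{ig}=z_ks_{ki}.
\end{equation}
H\"older's inequality, the bound $n^{1/M}\le2$ and \eqref{eq:columns} give $\sum_gy_{ig}\le2$ and $\sum_iy_{ig}\le4$.

Give each agent a row of $Q=6W$ \emph{bins}.
Put each tile into at most one bin, independently of the other tiles, so that a tile of $B_g$ enters any given bin of agent $i$ with probability $y_{ig}/(4Q)$.
This is possible because $\sum_iy_{ig}\le4$.
Set $\theta_k=4Q/(z_k\Lambda)=\Theta(W/K)$ and $V_k=\theta_kw_k$.
By \eqref{eq:mean}, every bin of agent $i$ has expected $V_k$-value $s_{ki}$.

A single tile has $V_k$-value at most $3L\theta_k=O(QL/K)$.
Apply \eqref{eq:chernoff} with $\mu=Q$ and $t=1$.
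The $V_k$-value of a given run of consecutive bins of one agent deviates from its mean by $1$ or more with probability at most
\[
2\exp\bigl(-\Omega(K/(Q^2L))\bigr)=\exp(-\Omega(L^2)).
\]
Similarly, the sum of $c(p(T))$ over all tiles in the bins of one agent has mean at most $\frac12(1+5/L)\Lambda\le\Lambda$.
It exceeds $2\Lambda$ with probability $\exp(-\Omega(K/L))$.
There are at most $n^2Q^2+n$ events of these two kinds, so for large $n$ some outcome avoids them all.

Fix such an outcome.
Every bin is nonempty, since its value to its own agent differs from $1$ by less than $1$.
Form track $i$ by laying out the bins of agent $i$ on consecutive unit segments, keeping every tile whole.

A window $J$ of track $i$ is contained in a run of at most $|J|+2$ bins, and it contains a possibly empty run of at least $|J|-2$ bins.
Since $s_{ki}\le1$, we obtain $\bigl|V_k(J)-s_{ki}|J|\bigr|\le3$.
Finally, $J$ meets each tile of the track in at most one interval, so
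\[
\kappa(J)\le\sum_T\bigl(p(T)+1\bigr)\le\sum_Tc(p(T))\le2\Lambda\le K,
\]
where the sums range over the tiles of track $i$.
This completes the proof of Lemma~\ref{lem:tracks}. \qed

\end{document}
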